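\documentclass[11pt]{article}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\,\mathrm{d}}

\begin{document}

\title{Relative Entropy and the Single Server Queue in Heavy Traffic}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\vspace{-12mm}

\begin{abstract}
Does every increase in load bring the delay in a queue closer to an exponential law? We show that it does, in relative entropy, for the M/G/1 queue whose service times are non-exponential with finite variance. Given a finite third moment, we bound the relative entropy at every load $\rho$ and find its exact asymptotics, which are of order $1-\rho$. For service times with a bounded density and a finite third moment, we obtain an $O(1-\rho)$ heavy traffic bound for the G/G/1 queue that is uniform over all inter-arrival distributions. The main tool is an entropic Berry--Esseen inequality for geometric convolutions, which is optimal up to an absolute constant.
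\end{abstract}

\noindent{\bf AMS 2020 Subject Classification:} Primary 60K25; Secondary 60F05; 60K05; 94A17

\section{Introduction}

By a theorem of Kingman \cite{kingman}, the rescaled stationary waiting time of a single server queue is asymptotically exponential as the load $\rho$ tends to one. The waiting time is a geometric convolution, so this is closely related to R\'enyi's exponential limit theorem for geometric sums. Gaunt and Walton \cite{gw} quantified the approximation using the equilibrium coupling of Pek\"oz and R\"ollin \cite{pr}. For the M/G/1 queue with service time $S$ and waiting time $W$, they proved the Wasserstein bound
\begin{equation}\label{gwbound}
d_{\mathrm W}\big(\mathcal L(W/\E[W]),\mathcal L(Z)\big)\leq\frac{4\E[S^3]\E[S]}{3(\E[S^2])^2}\,\frac{1-\rho}{\rho},
\end{equation}
where, throughout, $Z\sim\mathrm{Exp}(1)$. They also gave a G/G/1 bound in terms of ladder heights. Further bounds and expansions for geometric convolutions are in \cite{bg,brown,st}. For queues, Braverman and Scully \cite{bs} treat the G/G/1 workload in the Wasserstein metric, and Chatterjee, Maguluri and Mukherjee \cite{cmm} obtain higher order M/G/1 bounds in Zolotarev metrics. These results compare distribution functions or smooth test functions, and they do not control relative entropy.

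The exponential law maximises entropy on the half-line for a given mean, as the normal law does on the line for a given variance. In the central limit theorem, entropy converges to its maximum (Barron \cite{barron}) and does so monotonically (Artstein, Ball, Barthe and Naor \cite{abbn}). Exact rates and Berry--Esseen bounds were found by Bobkov, Chistyakov and G\"otze \cite{bcg1,bcg2}, and there is a parallel theory for Poisson limits \cite{hjk,yu}. We ask whether the heavy traffic limit has the same structure, with the load in place of the number of summands. We have not found this question in the literature.

For a positive random variable $X$ with density $f$ and finite mean $\mu$, let $h(X)=-\int f\log f$. The relative entropy of $X$ with respect to the exponential law of the same mean is
\[
D(X)=D(X\,\|\,\mu Z)=1+\log\mu-h(X)\in[0,\infty].
\]
Let $\phi(s)=s\log s-s+1$, let $u=\sum_{n\geq1}f^{*n}$ be the renewal density, and put
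\[
I(X)=\frac1\mu\int_0^\infty\phi(\mu u(x))\dd x .
\]
Both $D$ and $I$ are scale invariant, and each vanishes exactly when $X$ is exponential. The letters $C$ and $c$ denote positive absolute constants, which may change from line to line and which we do not evaluate. We write $x\asymp y$ when $c\leq x/y\leq C$.

Since $W$ has an atom at zero, we study the \emph{delay} $V$, whose law is that of $W$ given $W>0$. We write $R$ for the residual service time, which has density $\P(S>x)/\E[S]$.

\begin{theorem}\label{mg1}
Fix a service time $S>0$ with $\E[S^2]<\infty$, and let $\Delta(\rho)=D(V)$ for the stationary M/G/1 queue with load $\rho\in(0,1)$.

(i) $\Delta(\rho)$ is finite and tends to $0$ as $\rho\to1$. It is identically zero if $S$ is exponential, and is strictly decreasing in $\rho$ otherwise.

(ii) If $\E[S^3]<\infty$, then for every $\rho\in(0,1)$,
\begin{equation}\label{mg1bound}
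\Delta(\rho)\leq C\,\frac{\E[S^3]\E[S]}{(\E[S^2])^2}\bigg(1+\log\frac{\E[S^2]}{(\E[S])^2}\bigg)(1-\rho),
\end{equation}
and
\begin{equation}\label{mg1limit}
\lim_{\rho\to1}\frac{\Delta(\rho)}{1-\rho}=I(R).
\end{equation}
The limit is finite, and it is positive unless $S$ is exponential.
\end{theorem}

No smoothness of $S$ is required. The bound (\ref{mg1bound}) contains the moment ratio of (\ref{gwbound}) and an extra logarithm. Proposition \ref{mg1sharp} shows that this product cannot be improved. By (\ref{mg1limit}), the relative entropy has the order of the bound (\ref{gwbound}) and not of its square, as the analogy with the central limit theorem would suggest. The reason is that the leading term comes from delays comparable to a service time, which the heavy traffic scaling collapses to the origin.

\begin{theorem}\label{gg1}
Consider a G/G/1 queue with load $\rho<1$ and $\eta=\P(W>0)>0$, and let $Y$ be its ladder height.

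(i) If $Y$ has a density, finite entropy and a finite second moment, then $D(V)\leq D(Y)$ and
\begin{equation}\label{gg1bound}
D(V)\leq C\,\frac{\E[Y^2]}{\e^{2h(Y)}}\,(1-\eta).
\end{equation}

(ii) Suppose that $S$ has a bounded density and $\E[S^3]<\infty$. There are constants $C_S<\infty$ and $\rho_S<1$, depending only on the law of $S$, such that
\[
D(V)\leq C_S(1-\rho)
\]
for every inter-arrival distribution with $\rho_S<\rho<1$.
\end{theorem}

The G/G/1 bound of \cite{gw} involves the ratio $\E[Y^2]/(\E[Y])^2$. In (\ref{gg1bound}) the entropy power takes the place of the squared mean. Part (ii) does not even require the inter-arrival times to have finite variance. Monotonicity in the load, on the other hand, can fail for renewal arrivals, and we give an example in Section \ref{sec5}.

Monotonicity for the M/G/1 queue has a short proof. In Stein's method, the distance from $X$ to the exponential law is bounded by twice the distance from $X$ to its equilibrium transform. For relative entropy the two are equal, so the equilibrium coupling can be combined with the data processing inequality. A geometric convolution is a gap in a thinned renewal process, and the resulting inequality is a renewal counterpart of the contraction of relative entropy under thinning \cite{wang,yu}. Most of the work in this paper goes into the rate.

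Section \ref{sec2} collects the queueing facts that we use. Section \ref{sec3} treats general geometric convolutions. Theorems \ref{mg1} and \ref{gg1} are proved in Sections \ref{sec4} and \ref{sec5}.

\section{Background on the M/G/1 and G/G/1 queues}\label{sec2}

The facts quoted here can be found in Asmussen \cite{asm}, Chapters VIII and X, and Feller \cite{feller}, Chapters XII and XVIII.

Let $S$ and $A$ be independent service and inter-arrival times with finite means and $\rho=\E[S]/\E[A]<1$. Let $\Sigma_n$ be the random walk with step $U=S-A$, so that $W=\max_{n\geq0}\Sigma_n$. The walk enters $(0,\infty)$ with probability $\eta$, and $Y$ is its first position there, given that it does so. For IID copies $Y_j$ of $Y$ and an independent $N$,
\begin{equation}\label{rep}
V\stackrel{d}{=}\sum_{j=1}^NY_j,\qquad \P(N=n)=(1-\eta)\eta^{n-1},\quad n\geq1 .
\end{equation}
Let $Y^-$ be the absolute value of the first weak descending ladder height, and let $H$ be its renewal measure, including the atom at zero. For measurable $k\geq0$,
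\begin{equation}\label{dual}
\eta\,\E[k(Y)]=\int_{[0,\infty)}\E[k(U-y);\,U>y]\,H(\mathrm dy),\qquad 1-\eta=\frac{\E[A]-\E[S]}{\E[Y^-]}.
\end{equation}
The Spitzer--Baxter identity states that, as measures on $(0,\infty)$,
\begin{equation}\label{spitzer}
\sum_{n\geq1}\frac{\eta^n}{n}\P(Y_1+\dots+Y_n\in\mathrm dx)=\sum_{n\geq1}\frac1n\P(\Sigma_n\in\mathrm dx).
\end{equation}

For the M/G/1 queue, $\eta=\rho$ and $Y\stackrel d=R$ at every load, with
\begin{equation}\label{rmom}
\E[R]=\frac{\E[S^2]}{2\E[S]},\qquad\E[R^2]=\frac{\E[S^3]}{3\E[S]}.
\end{equation}
We need the following consequence of the standard log-concavity of scale functions (see \cite{bertoin}, Chapter VII).

\begin{lemma}\label{scale}
The distribution function $F$ of the M/G/1 waiting time satisfies $xF'(x)\leq2$ for almost every $x>0$.
\end{lemma}

\begin{proof}
We have $W\stackrel d=\sup_tK_t$, where $K_t$ is the work arriving in $[0,t]$ minus $t$. This process drifts to $-\infty$ and has no downward jumps. For $\delta>0$ the strong Markov property gives
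\[
F(x)=\P(K\leq x\text{ until it hits }-\delta)\,F(x+\delta).
\]
So $F(x)/F(x+\delta)$ is non-decreasing in $x$, and the continuous function $\log F$ is concave on $[0,\infty)$. On $\{W>x\}$, the ladder heights that follow the first passage over $x$ sum to a copy of $W$. Hence $\P(x<W\leq2x)\leq F(x)$, that is, $F(2x)\leq2F(x)$. Therefore
\[
F'(x)\leq\frac{F'(x)}{F(x)}\leq\frac2x\log\frac{F(x)}{F(x/2)}\leq\frac2x.\qedhere
\]
\end{proof}

\section{Exponential approximation in relative entropy}\label{sec3}

In this section $X,X_1,X_2,\dots$ are IID and positive, with density $f$ and finite mean $\mu$. For $0<p\leq1$ and $q=1-p$, let $N$ be independent of them with $\P(N=n)=pq^{n-1}$, $n\geq1$, and set
\[
V_p=\sum_{i=1}^NX_i,\qquad W_p=\sum_{i=1}^{N-1}X_i .
\]
The Laplace transforms $\ell$ of $X$ and $\ell_p$ of $V_p$ satisfy $1/\ell_p-1=(1/\ell-1)/p$. So $V_p$ is exponential if and only if $X$ is. We also obtain the \emph{semigroup property}: a geometric convolution with parameter $p'$ of copies of $V_p$ has the law of $V_{pp'}$.

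\subsection{The equilibrium coupling and monotonicity}

The equilibrium transform $X^e$ has density $\bar F/\mu$, where $\bar F(x)=\P(X>x)$. We start from the identity
\begin{equation}\label{identity}
D(X)=D(X\,\|\,X^e),
\end{equation}
which restates the classical formula for entropy in terms of the hazard rate \cite{mcfadden}. To check it, note that the two log-likelihood ratios at $X$ differ by $X/\mu+\log\bar F(X)$. This is integrable with mean zero, because $\bar F(X)$ is uniform on $(0,1)$.

With independent summands, we also have
\begin{equation}\label{coupling}
V_p\stackrel d=W_p+X,\qquad V_p^e\stackrel d=W_p+X^e .
\end{equation}
This is the coupling of \cite{brown,pr}. Both sides of the second relation have Laplace transform $p(1-\ell(s))/(\mu s(1-q\ell(s)))$.

\begin{theorem}\label{mono}
Suppose that $D(X)<\infty$. Then $D(V_p)$ is non-decreasing in $p\in(0,1]$, and strictly increasing unless $X$ is exponential. Moreover, $D(V_p)\to0$ as $p\to0$.
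\end{theorem}

In particular, $\e^{h(X_1+\dots+X_N)}\geq\E[N]\,\e^{h(X)}$, with equality for $p<1$ only in the exponential case.

\begin{proof}
Let $b\leq\infty$ be the essential supremum of $X$. The likelihood ratio of $X$ to $X^e$ is $r=\mu f/\bar F$ on $(0,b)$. Let $r_p$ be the likelihood ratio of $V_p$ to $V_p^e$. By (\ref{coupling}),
\[
r_p(W_p+X^e)=\E[r(X^e)\,|\,W_p+X^e].
\]
So (\ref{identity}) and Jensen's inequality give
\[
D(V_p)=\E[\phi(r_p(W_p+X^e))]\leq\E[\phi(r(X^e))]=D(X).
\]

Suppose that equality holds for some $p<1$. As $\phi$ is strictly convex, $r_p(W_p+X^e)=r(X^e)$ almost surely. Let $G$ be the set of $w$ such that $r_p(w+\cdot)=r$ almost everywhere on $(0,b)$. Then $\P(W_p\in G)=1$, so $G$ has positive Lebesgue measure. By Steinhaus's theorem, $G-G$ contains every sufficiently small $\delta>0$. For each such $\delta$ we get $r(x+\delta)=r(x)$ for almost every $x\in(0,b-\delta)$. Hence the hazard rate of $X$ is almost everywhere constant, and $X$ is exponential. Applying these conclusions to $V_p$ in place of $X$, and using the semigroup property, proves both monotonicity statements.

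For a random walk with absolutely continuous steps, the total variation distance between the laws at time $n$ from any two starting points tends to zero (\cite{thorisson}, Chapter 3, Section 6). We average over the starting points $X$ and $X^e$, and over $N$, which tends to infinity in probability. This gives $\E|r_p(W_p+X^e)-1|\to0$. So the non-negative variables $\phi(r_p(W_p+X^e))$ tend to zero in probability. They are dominated by the uniformly integrable family $\E[\phi(r(X^e))\,|\,W_p+X^e]$, and therefore $D(V_p)\to0$.
\end{proof}

\subsection{The rate of convergence}

Write $\kappa(X)=\E[X^2]/\mu^2$, so that $\E[X^2]\e^{-2h(X)}=\kappa(X)\e^{2D(X)-2}$.

\begin{theorem}\label{rate}
Suppose that $D(X)<\infty$ and $\E[X^2]<\infty$. Then, for all $0<p\leq1$,
\begin{equation}\label{be}
D(V_p)\leq Cp\,\frac{\E[X^2]}{\e^{2h(X)}} .
\end{equation}
Moreover, $D(V_p)/p\to I(X)$ as $p\to0$.
\end{theorem}

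Theorem \ref{mono} will allow us to reduce to the case
\begin{equation}\label{normal}
\E[X]=1,\qquad\E[X^2]\leq3 .
\end{equation}
As in \cite{bcg1}, we split off a bounded part of the density. Fix $T\geq1$ with $\alpha:=\P(f(X)\leq T)>0$, and let
\[
f_0=f\,\mathbf 1(f\leq T),\qquad f_1=f-f_0,\qquad\chi(t)=\E[\e^{\ii tX}].
\]
The next lemma limits how nearly periodic $X$ can be. Its proof adapts the sumset argument of Hal\'asz \cite{halasz} to count the places where $\chi$ is close to $1$, and uses the positive mean to show that each of them is narrow.

\begin{lemma}\label{fourier}
Assume (\ref{normal}). Then $\inf_{|t|\geq1/10}|1-\chi(t)|>0$. If $0\leq\beta\leq2f_0$ and $\hat\beta(t)=\int\e^{\ii tx}\beta(x)\dd x$, then
\[
\int_{|t|\geq1/10}\frac{|\hat\beta(t)|^2}{|1-\chi(t)|^2}\dd t\leq\frac{CT^2}{\alpha^2}.
\]
\end{lemma}

\begin{proof}
Put $\|t\|=(\E|\e^{\ii tX}-1|^2)^{1/2}$. This function is continuous, and
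\[
\|s+t\|\leq\|s\|+\|t\|,\qquad\|t\|\leq\sqrt3\,|t|,\qquad\|t\|^2=2(1-\mathrm{Re}\,\chi(t)).
\]
If $\|t\|^2\leq\alpha$, then $\mathrm{Re}\,\hat f_0(t)\geq\alpha-\|t\|^2/2\geq\alpha/2$. Plancherel's theorem gives $\int|\hat f_0|^2\leq2\pi T\alpha$, so
\begin{equation}\label{level}
\mathrm{Leb}\{t:\|t\|\leq\sqrt\alpha\}\leq8\pi T/\alpha .
\end{equation}

Let $0<\epsilon\leq\sqrt\alpha/10$. Suppose that $0=t_0<t_1<\dots<t_n$ have gaps at least $1/10$ and that $\|t_i\|\leq\epsilon$ for all $i$. Put $m=\lfloor\sqrt\alpha/(2\epsilon)\rfloor\geq\sqrt\alpha/(4\epsilon)$. The $mn$ points
\[
jt_n+t_i,\qquad0\leq j<m,\quad1\leq i\leq n,
\]
are $1/10$-separated and satisfy $\|jt_n+t_i\|\leq\sqrt\alpha/2$. The open intervals of radius $\sqrt\alpha/20$ about them are disjoint and lie in the set in (\ref{level}). Hence
\begin{equation}\label{count}
n\leq320\pi\epsilon T/\alpha^2 .
\end{equation}
Choosing points greedily from the left, we can therefore cover $\{t\geq1/10:\|t\|\leq\epsilon\}$ by $n$ intervals $[t_i,t_i+1/10)$, where $\|t_i\|\leq\epsilon$ and $n$ obeys (\ref{count}). On each of these intervals, by the Cauchy--Schwarz inequality,
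\[
\mathrm{Im}\,\chi'(t)=\E[X\cos tX]\geq1-\sqrt3\,\|t\|\geq1-\frac{\sqrt3+3}{10}>\frac12 .
\]
So each interval meets $\{|1-\chi|\leq\delta\}$ in measure at most $4\delta$.

Now let $\delta\leq\delta_1:=\alpha/200$ and take $\epsilon=\sqrt{2\delta}$. We obtain
\[
\mathrm{Leb}\{t\geq1/10:|1-\chi(t)|\leq\delta\}\leq C\delta^{3/2}T/\alpha^2 .
\]
If $\delta<\delta_0:=\alpha^4/(2(320\pi T)^2)$, then (\ref{count}) forces $n=0$ and the set is empty. By symmetry in $t$, this proves the first assertion. Summing over $\delta=2^{-k}\delta_1\geq\delta_0$ gives
\[
\int_{|t|\geq1/10,\ |1-\chi|\leq\delta_1}\frac{\mathrm dt}{|1-\chi(t)|^2}\leq\frac{CT}{\alpha^2\sqrt{\delta_0}}\leq\frac{CT^2}{\alpha^4}.
\]
On this region we use $|\hat\beta|\leq2\alpha$. The remaining region contributes at most $\delta_1^{-2}\int|\hat\beta|^2\leq CT/\alpha$.
\end{proof}

\begin{proposition}\label{core}
Assume (\ref{normal}) and $D(X)<\infty$. Then, for all $0<p\leq1$,
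\[
D(V_p)\leq Cp\bigg(\frac{T^2}{\alpha^4}+\frac{1+D(X)}{\alpha^2}\bigg),
\]
and $D(V_p)/p\to I(X)$ as $p\to0$.
\end{proposition}

\begin{proof}
As $D(V_p)\leq D(X)$, we may assume that $p\leq1/9$. Put $u_p=\sum_{n\geq1}q^{n-1}f^{*n}$ and $g_p(x)=\e^{-px}$. The density of $V_p$ is $pu_p$ and its mean is $1/p$, so
\begin{equation}\label{dint}
\frac{D(V_p)}p=\int_0^\infty g_p\,\phi(u_p/g_p).
\end{equation}

\emph{Step 1: a majorant.} The function $\Psi(s)=s\log(1+s)$ is increasing and convex on $[0,\infty)$. It satisfies
\[
\phi(s)\leq2\Psi(|s-1|),\qquad\Psi(s)\leq s^2,\qquad\Psi(ms)\leq\max(m,m^2)\Psi(s).
\]
If $k\geq0$ and $\nu$ is a measure of mass $m$, Jensen's inequality therefore gives
\begin{equation}\label{conv}
\int\Psi(\nu*k)\leq\max(m,m^2)\int\Psi(k).
\end{equation}
Also $\Psi(u_p)\leq u_p\log(1+u_p/g_p)\leq u_p\log(u_p/g_p)+g_p$, and this holds for every $p\leq1$. Integrating and using Theorem \ref{mono},
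\begin{equation}\label{psi}
\int\Psi(u_p)\leq\frac{1+D(X)}p,\qquad\int\Psi(f)\leq1+D(X).
\end{equation}

Let $a,a_0,a_1$ be the restrictions of $f,f_0,f_1$ to $[0,1/p]$. Write $u_p=v_p+w_p+y_p$, where
\[
v_p=\sum_{n\geq1}q^{n-1}(a^{*n}-a_1^{*n}),\quad w_p=\sum_{n\geq1}q^{n-1}a_1^{*n},\quad y_p=\sum_{n\geq1}q^{n-1}(f^{*n}-a^{*n}).
\]
All three are non-negative, and $w_p\leq w:=\sum_{n\geq1}f_1^{*n}$. We have $\Psi(s_1+s_2+s_3)\leq3\sum_i\Psi(s_i)$ and $g_p\Psi(s/g_p)\leq\Psi(s)+pxs$. Hence
\begin{equation}\label{major}
g_p\,\phi(u_p/g_p)\leq6\bigg[\frac{(v_p-g_p)^2}{g_p}+\Psi(w)+pxw+\Psi(y_p)+pxy_p\bigg].
\end{equation}

\emph{Step 2: the terms in $w$ and $y_p$.} The function $w$ is the convolution of $f_1$ with a measure of mass $1/\alpha$. So, by (\ref{conv}) and (\ref{psi}),
\begin{equation}\label{wbound}
\int\Psi(w)\leq\frac{1+D(X)}{\alpha^2},\qquad\int xw\leq\sum_{n\geq1}n(1-\alpha)^{n-1}=\frac1{\alpha^2}.
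\end{equation}

Let $k=f-a$ and $\omega_p=\E[X^2;X>1/p]\leq3$. Then $\int k\leq p^2\omega_p$ and $\int xk\leq p\omega_p$. The measure $\nu=\sum_{j\geq0}q^jf^{*j}$ has mass $1/p$ and first moment $q/p^2$. Telescoping $f^{*n}-a^{*n}$ gives
\[
y_p\leq k*\nu*\nu\leq k+(2k+k*u_p)*u_p ,
\]
and $2k+k*u_p$ has mass at most $3p\omega_p\leq1$. It follows that
\begin{equation}\label{ybound}
p\int xy_p\leq3\omega_p,\qquad\int\Psi(y_p)\leq2\int_{1/p}^\infty\Psi(f)+6\omega_p(1+D(X)).
\end{equation}
Both quantities are at most $C(1+D(X))$, and both tend to zero with $p$.

\emph{Step 3: the main term.} Let $z=p/2+\ii t$, and let $M,M_0,M_1$ be the integrals of $\e^{zx}$ against $a,a_0,a_1$. Since $\e^s\leq1+s+s^2$ on $[0,1]$,
\[
q\max(|M|,|M_1|)\leq(1-p)(1+p/2+3p^2/4)\leq1-p/4 .
\]
Since $\e^{px/2}-1\leq px$ on $[0,1/p]$ and $\P(X>1/p)\leq p$, we also have $|M_1|\leq1-\alpha+p$ and $|qM-\chi(t)|\leq3p$. Combining these estimates,
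\begin{equation}\label{denom}
|1-qM|\geq\max\Big(\frac p4,\frac{|1-\chi(t)|}{13}\Big),\qquad|1-qM_1|\geq\max\Big(\frac p4,\alpha-p\Big)\geq\frac\alpha5 .
\end{equation}
The function $(v_p-g_p)\e^{px/2}$ is integrable on $(0,\infty)$, with Fourier transform
\begin{align}
Q_p(t)&=\frac M{1-qM}-\frac{M_1}{1-qM_1}-\frac1{p-z}\nonumber\\
&=\frac{(1-z)M-1}{(1-qM)(p-z)}-\frac{M_1}{1-qM_1}\label{low}\\
&=\frac{M_0}{(1-qM)(1-qM_1)}-\frac1{p-z}.\label{high}
\end{align}

Suppose first that $|t|\leq1/10$. Then $|1-\chi(t)|\geq|t|-3t^2/2\geq|t|/2$, so $|1-qM|\geq c|z|$ by (\ref{denom}). By Taylor's theorem and $p\leq2|z|$,
\[
|M-1-z|\leq C|z|^2+\E[1+|z|X;\,X>1/p]\leq C|z|^2 .
\]
Thus $|(1-z)M-1|\leq C|z|^2$. As $|p-z|=|z|$, formula (\ref{low}) gives $|Q_p(t)|\leq C/\alpha$.

Now suppose that $|t|\geq1/10$. We have $M_0=\hat\beta_p(t)$, where $\beta_p=\e^{px/2}a_0\leq2f_0$. By (\ref{denom}) and (\ref{high}),
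\[
|Q_p(t)|\leq\frac{65\,|\hat\beta_p(t)|}{\alpha|1-\chi(t)|}+\frac1{|t|}.
\]
Plancherel's theorem and Lemma \ref{fourier} now yield
\begin{equation}\label{vbound}
\int_0^\infty\frac{(v_p-g_p)^2}{g_p}=\frac1{2\pi}\int|Q_p|^2\leq\frac{CT^2}{\alpha^4}.
\end{equation}
Inserting (\ref{wbound}), (\ref{ybound}) and (\ref{vbound}) into (\ref{major}) proves the inequality.

\emph{Step 4: the limit.} We claim that $Q_p$ converges in $L^2$ as $p\to0$. On $0<|t|\leq1/10$ it converges pointwise and boundedly. On $|t|\geq1/10$ we use (\ref{high}). There $\hat\beta_p\to\hat f_0$ in $L^2$, and the factor multiplying $\hat\beta_p$ converges pointwise and is uniformly bounded, by (\ref{denom}) and Lemma \ref{fourier}. The last term converges pointwise and is dominated by $1/|t|$. This proves the claim.

So $(v_p-g_p)^2/g_p$ converges in $L^1$, and by Step 2 so does the whole right-hand side of (\ref{major}). The left-hand side is non-negative and tends to $\phi(u)$ almost everywhere, because $u_p\uparrow u$ and $u$ is locally integrable. The generalised dominated convergence theorem, applied to (\ref{dint}), gives $D(V_p)/p\to I(X)$.
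\end{proof}

\begin{proof}[Proof of Theorem \ref{rate}]
Put
\begin{equation}\label{reduce}
p_1=\frac1{2\kappa(X)},\qquad X'=\frac{p_1V_{p_1}}\mu .
\end{equation}
Then $\E[X']=1$ and $\E[X'^2]=p_1\kappa(X)+2(1-p_1)\leq3$. By Theorem \ref{mono}, $D(X')\leq d:=D(X)$.

We next choose $T$ for $X'$. Let $\xi=\log^+f_{X'}(X')$, so that $\E[\xi]\leq d+1$ by (\ref{psi}). There is an $s\geq0$ with $\P(\xi\leq s)\geq\e^{(s-d-4)/2}$. Otherwise $\xi$ would stochastically dominate $d+4-2Z$, whose mean is $d+2$. With $T=\e^s$ we have $\alpha=\P(\xi\leq s)$, and so
\[
\alpha^{-2}\leq T\alpha^{-2}\leq\e^{d+4}.
\]
For $p\leq p_1$, the semigroup property and Proposition \ref{core} applied to $X'$ give $D(V_p)\leq C(p/p_1)\e^{2d}$. For $p>p_1$ the same bound follows from $D(V_p)\leq d$. This proves (\ref{be}).

The proposition also gives $D(V_p)/p\to I(X')/p_1$. The variable $V_{p_1}$ has mean $\mu/p_1$ and, by thinning, renewal density $p_1u$. Hence $I(X')=p_1I(X)$.
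\end{proof}

\subsection{Optimality}

Since $D(V_p)/p\to I(X)$, part (i) of the next result shows that (\ref{be}) has the right joint dependence on $\kappa(X)$ and $D(X)$. Part (ii) shows that no moment of lower order would suffice.

\begin{proposition}\label{sharp}
(i) For all $L\geq2$ and $0<\epsilon\leq1/64$ there is an $X$ with $\kappa(X)\asymp L$, $\e^{D(X)}\asymp1/\epsilon$ and $I(X)\geq cL/\epsilon^2$.

(ii) If $D(V_p)=O(p)$ as $p\to0$, then $\E[X^s]<\infty$ for all $0<s<2$.
\end{proposition}

\begin{proof}
(i) Take $X=\epsilon Z+LB$, where $B$ is an independent Bernoulli variable with mean $1/L$. Then $\mu=1+\epsilon$, $\E[X^2]\asymp L$ and $1+\log\epsilon\leq h(X)\leq1+\log(2\epsilon)$. This gives the first two claims.

The $k$th renewal with $B=1$ occurs at $kL$ plus a sum of $k$ independent exponentials of mean $\epsilon L$. For $k\leq1/(1024\epsilon^2)$, Chebyshev's inequality places it within $L/16$ of $k\mu L$ with probability at least $3/4$. Counting this renewal, the conditional mean number of renewals in the next $L/16$ units of time is, by Markov's inequality, at least
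\[
\sum_{j\geq0}(1-1/L)^j(1-16j\epsilon/L)\geq L(1-16\epsilon)\geq3L/4 .
\]
So $u$ has average at least $2$ on the interval of length $L/4$ centred at $k\mu L$. These intervals are disjoint, and Jensen's inequality gives
\[
I(X)\geq\frac{L\phi(2)}{4\mu}\Big\lfloor\frac1{1024\epsilon^2}\Big\rfloor\geq\frac{cL}{\epsilon^2}.
\]

(ii) Take $\mu=1$. We use the variational inequality $D(V_p)\geq\E[k(pV_p)]-\log\E[\e^{k(Z)}]$ with $k(x)=\frac x2\mathbf 1(x>L)$. Since $k(pV_p)\geq\sum_{i\leq N}k(pX_i)$, it gives
\[
D(V_p)\geq\tfrac12\E[X;X>L/p]-2\e^{-L/2}.
\]
Taking $L=2\log(1/p)$ shows that $\E[X;X>x]=O(x^{-1}\log x)$ as $x\to\infty$, and the claim follows.
\end{proof}

\section{Approximation of the delay distribution of the M/G/1 queue}\label{sec4}

\begin{proof}[Proof of Theorem \ref{mg1}]
By (\ref{rep}), $V$ has the law of $V_p$ with $p=1-\rho$ and $X=R$. The law of $R$ does not depend on $\rho$, and it is exponential if and only if that of $S$ is. Its density is at most $1/\E[S]$, so $h(R)\geq\log\E[S]$ and
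\begin{equation}\label{dr}
D(R)\leq1+\log\frac{\E[S^2]}{2(\E[S])^2}.
\end{equation}
Part (i) now follows from Theorem \ref{mono}, and the statements about (\ref{mg1limit}) follow from Theorem \ref{rate}.

To prove (\ref{mg1bound}) we improve the choice of $T$. Define $p_1$ and $X'$ by (\ref{reduce}) with $X=R$. Then $X'$ is the normalised delay of the same queue at load $1-p_1\geq1/2$. By Lemma \ref{scale}, its density satisfies $xf_{X'}(x)\leq4$ almost everywhere. By the Paley--Zygmund inequality, $\P(X'>1/2)\geq1/12$. So Proposition \ref{core} applies to $X'$ with $T=8$ and $\alpha\geq1/12$. For $p\leq p_1$ it gives
\[
\Delta(\rho)\leq C(p/p_1)(1+D(X'))\leq C(1-\rho)\,\kappa(R)\,(1+D(R)).
\]
For $p>p_1$ the final bound holds because $\Delta(\rho)\leq D(R)$. Substituting (\ref{rmom}) and (\ref{dr}) completes the proof.
\end{proof}

By Proposition \ref{sharp}(ii), the rate $O(1-\rho)$ forces $\E[S^s]<\infty$ for all $0<s<3$. Together with (\ref{mg1limit}), the next result shows that both factors in (\ref{mg1bound}) are needed at once.

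\begin{proposition}\label{mg1sharp}
For every integer $L\geq2$ and $0<\epsilon\leq1/64$ there is a two-valued service time with
\[
\frac{\E[S^3]\E[S]}{(\E[S^2])^2}\asymp L,\qquad\frac{\E[S^2]}{(\E[S])^2}\asymp\frac1\epsilon,\qquad I(R)\geq cL\log\frac1\epsilon .
\]
\end{proposition}

\begin{proof}
Let the size-biased version of $S$ equal $L$ with probability $1/L$, and $\epsilon$ otherwise. Then $R$ is the corresponding mixture of the uniform laws on $(0,L)$ and $(0,\epsilon)$. Thus $\mu=\E[R]\in[1/2,1]$, $\E[R^2]\asymp L$ and $1/\E[S]=(1-1/L)/\epsilon+1/L^2\asymp1/\epsilon$. The first two claims follow from (\ref{rmom}). Also,
\[
\int_0^{L\epsilon}u\geq\sum_{j=1}^L(1-1/L)^j\geq\frac L4 .
\]
So $\mu u$ has average at least $1/(8\epsilon)$ on $(0,L\epsilon)$. Jensen's inequality gives $I(R)\geq L\epsilon\,\phi(1/(8\epsilon))\geq cL\log(1/\epsilon)$.
\end{proof}

\section{Approximation of the delay distribution of the G/G/1 queue}\label{sec5}

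\begin{proof}[Proof of Theorem \ref{gg1}]
Part (i) follows from (\ref{rep}) and Theorems \ref{mono} and \ref{rate}, with $p=1-\eta$.

For part (ii), we bound each factor in (\ref{gg1bound}) uniformly in the law of $A$. Since $S$ is not constant, there is a $\theta>0$ with $\P(S>\E[S]+3\theta)>0$. Set $\rho_S=\E[S]/(\E[S]+\theta)$. If $\rho>\rho_S$, then $\E[A]<\E[S]+\theta$, and Markov's inequality gives $\P(A\leq\E[S]+2\theta)\geq\theta/(\E[S]+2\theta)$. Hence
\[
\eta\geq\P(U>\theta)\geq\gamma:=\frac{\theta\,\P(S>\E[S]+3\theta)}{\E[S]+2\theta}>0 .
\]

First, taking $k=1$ in (\ref{dual}) shows that $H([0,\theta])\leq1/\gamma$. As $H$ is a renewal measure, every interval of length $\theta$ has mass at most $1/\gamma$. Since $U\leq S$, taking $k(x)=x^2$ gives
\[
\E[Y^2]\leq\eta^{-1}\E\big[S^2H([0,S])\big]\leq\gamma^{-2}\big(\E[S^2]+\E[S^3]/\theta\big).
\]

Second, let $m$ bound the density of $S$, and hence that of $U$. A sum of $n$ independent variables with densities bounded by $m$ has density at most $m\sqrt{2/n}$ (see \cite{bc}). Keeping only the first term on the left of (\ref{spitzer}), we find that $Y$ has a density $f_Y$ with
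\[
\e^{-h(Y)}\leq\|f_Y\|_\infty\leq\frac{\sqrt2\,m}\eta\sum_{n\geq1}n^{-3/2}\leq\frac{4m}\gamma .
\]

Third, the first step of the walk is a descending ladder step whenever it is non-positive. Together with Jensen's inequality and $\E[A]>\E[S]$, this gives
\[
\E[Y^-]\geq\E[(A-S)^+]\geq\E[(\E[S]-S)^+]>0 .
\]
So, by (\ref{dual}),
\[
1-\eta=\frac{(1-\rho)\E[A]}{\E[Y^-]}\leq\frac{\E[S]+\theta}{\E[(\E[S]-S)^+]}\,(1-\rho).
\]
Substituting these three estimates into (\ref{gg1bound}) proves part (ii).
\end{proof}

Finally, we show that the monotonicity in Theorem \ref{mg1}(i) does not extend to renewal arrivals. Let $S=1+Z$, and let $A$ take the values $1/(2\rho)$ and $7/(2\rho)$ with equal probability, so that the load is $\rho$. By (\ref{dual}), for $x>0$,
\[
\eta f_Y(x)=\e^{1-x}\int_{[0,\infty)}\E\big[\e^{-y-A};\,x+y+A>1\big]\,H(\mathrm dy).
\]
If $\rho\leq1/2$, then $A\geq1$ and the integral does not depend on $x$. So $Y$ and $V$ are exponential, and $D(V)=0$. If $1/2<\rho<1$, the integral is non-decreasing in $x$ and jumps at $x=1-1/(2\rho)$, because $H$ has an atom at zero. Then neither $Y$ nor $V$ is exponential, and $D(V)>0$.

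\end{document}
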